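# Optimal Mistake Bounds under Label Scarcity for Every Growth Schedule of the Feature Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trapezoidal data stream the number of features grows over time, and labels are often expensive. Gu, Qian and Hou gave expected mistake bounds for this setting. Their bounds depend on the norm and the hinge loss of a comparator, but neither on the number of labels nor on how the features arrive. We determine the minimax number of mistakes for every growth schedule and every label budget. The comparator may suffer hinge loss and may change its weights on old features. Our upper and lower bounds agree up to absolute constants and one additive term, which is negligible under a mild condition. Two effects emerge. A label budget lowers the effective dimension by a logarithmic factor, and the costs of successive growth stages combine through their square roots. The optimal learner votes with a smoothed work function and solves polynomially many convex programs per round.

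**Additional Key Words and Phrases:** trapezoidal data streams, selective sampling, minimax mistake bounds

## 1 INTRODUCTION

A monitoring system that keeps installing sensors produces instances of dimensions $d_1\le\dots\le d_T$, and experts can label only some of them. For such trapezoidal streams [2], Gu, Qian and Hou [1] proposed the algorithm FLLS. Scale the instances to norm at most one. Their main theorem bounds the expected number of mistakes by $U^2$ when a vector of norm $U$ separates the stream with unit margin. For unit-norm instances, their second theorem adds $2L$ when that vector has total hinge loss $L$.

These results leave two questions open. How many mistakes are unavoidable with only $Q$ labels? How does the answer depend on the schedule $(d_t)$?

A direct approach is to thin the queries at rate $Q/T$, which gives $U^2T/Q+2L$ mistakes. It has two weaknesses. First, it spends labels at the same rate on early, low-dimensional rounds as on late ones. Second, it does not exploit the fact that, in finite dimension, a mistake of a nearly unanimous vote is very informative.

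We remove both weaknesses and show that the resulting bound is optimal. We also let the comparator move a total distance $P$ on features that are already present; the setting of [1] is $P=0$. For $k>0$ put

$$D(k)=k\ln(1+U^2/k),\qquad \kappa(k)=\min\{U,1+\sqrt k\},\qquad \Psi(k)=D(k)+P\kappa(k).$$

The rounds with $\Psi(d_t)\le\min\{Q,T-t+1\}$ form a prefix, whose length we call $\tau$. Define

$$\Lambda_t=\ln\Big(e+\frac{Q}{\Psi(d_t)}\Big),\qquad k_t=\min\Big\{U^2,\frac{d_t}{\Lambda_t}\Big\},$$

$$W=\Bigg(\sum_{t\le\tau}\sqrt{\frac{D(k_t)}{\tau-t+1}}\Bigg)^2+P\sum_{t\le\tau}\kappa(k_t),\qquad B=\min\{L,T\}+(T-\tau+1)+\frac WQ. \tag{1}$$

Our contributions are the following.

1. For every schedule, we give a learner that uses at most $Q$ expected labels and makes $O(B)$ expected mistakes, without knowing $L$ (Theorem 4).
2. For every schedule, we show that each such learner makes $\Omega(B)-O(T/Q)$ expected mistakes on some stream (Theorem 5). The subtracted term can be dropped once $Q$, $U$ and $d_1/\ln(e+Q)$ exceed an absolute constant.
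3. We show that $B$ improves by unbounded factors on the bounds obtained from FLLS, from halving and from shifting Perceptrons. The first two improvements already occur in the separable setting of [1].

Section 2 reviews earlier work and Section 3 presents the algorithms. Section 4 contains the proofs, Section 5 compares the bounds, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Online Learning from Dynamic Feature Space

Zhang et al. [2] analyzed passive-aggressive learning on fully labeled trapezoidal streams. In a fixed dimension $d$, halving and center-point methods replace $U^2$ by $O(d\ln U)$ [3].

For moving comparators, projection and shrinking give bounds of order $U^2+UP+L$ [4, 5]. Sakaue, Bao and Cao [6] show that linear dependence on $P$ and $L$ is necessary. Li et al. [7] determine how dynamic regret for exp-concave losses depends on the dimension. These works assume full feedback.

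Our potential combines known objects. Work functions come from competitive analysis; see Sellke [8] for their use with convex costs. The integral $Z$ below is a functional form of the Wills functional [9], which Mourtada [10] connected to sequential prediction. Volumes of enlarged version spaces are used in contextual search [11].

### 2.2 Online Learning with Label Scarcity

Uniform label sampling was studied in [12, 13]. The query rule of FLLS is due to Cesa-Bianchi, Gentile and Zaniboni [14], and Lu, Zhao and Hoi [15] combined it with passive-aggressive updates. Moroshko and Crammer [16] treat drift with a quadratic work function. They remark that the trade-off between queries and mistakes is unclear.

Asking for help unless a vote is nearly unanimous is an idea of Sayedi, Zadimoghaddam and Blum [17], who trade mistakes against abstentions, including for large-margin separators. Castro, Hellström and van Erven [18] query with probability inversely proportional to the negative logarithm of the minority weight. Hiding one positive point among many candidates is a standard lower-bound device [19].

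We use these ideas. What we add is a sharp analysis in terms of dimension, norm, noise and drift, together with the optimal allocation of labels over an arbitrary schedule.

## 3 OUR PROPOSED APPROACH

### 3.1 Notations

A stream $(x_t,y_t)_{t\le T}$ is fixed in advance, with $x_t\in\mathbb R^{d_t}$, $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$. At round $t$ the learner sees $x_t$, predicts a label, and may then query $y_t$. We write $M$ for its number of mistakes, queried or not.

As in [1], a vector of round $t$ is split as $v=[v^s,v^a]$ into shared and augmented features. For comparators $u_t\in\mathbb R^{d_t}$ let

$$\Delta_t=\|u_{t+1}^s-u_t\|,\qquad \ell_t^*=\max\{0,1-y_tu_t\cdot x_t\}.$$

Fix the schedule. Let $\mathcal S$ be the set of streams that have comparators with

$$\|u_t\|\le U,\qquad \sum_{t<T}\Delta_t\le P,\qquad \sum_t\ell_t^*\le L.$$

Let $M^*$ be the infimum of $\sup_{\mathcal S}\mathbb E[M]$ over randomized learners that make at most $Q$ expected queries on each stream in $\mathcal S$. Throughout, $d_1\ge4$, $U\ge2$ and $1\le Q\le T$.

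The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $\Psi_{U',P'}$ for $\Psi$ with other parameters. The functions $D$, $\kappa$ and $\Psi$ are nondecreasing, and each satisfies

$$\Psi(k/b)\ge\Psi(k)/b\quad(b\ge1),\qquad \Psi(\min\{k,U^2\})\ge\Psi(k)\ln2. \tag{2}$$

### 3.2 The Proposed Algorithms

For high dimensions we use FLLS with thinning and a Euclidean projection.

**Algorithm 1 (FLLS-P, rate $\varepsilon\in(0,1]$).** Start with $w=0$. At round $t$:

1. Pad $w$ with zeros, set $q_t=w\cdot x_t$, and predict $\operatorname{sign}(q_t)$.
2. Toss a coin of bias $\varepsilon$. If it succeeds, query with probability $1/(1+|q_t|)$.
3. After a query, add $\ell_ty_tx_t$ to $w$, where $\ell_t=\max\{0,1-y_tq_t\}$. Project onto the ball of radius $U$.

The work-function learner WFL has parameters $\lambda\ge3$ and $a\ge\lambda^{-1/2}$. Put $\alpha=e^{-\lambda}$ and $\gamma_n=3\lambda+2\sqrt{\lambda n}$. The learner maintains a function $f$ on the current feature space $\mathbb R^n$, starting from $f=0$ on $\mathbb R^0$. When features arrive, it *extends* $f$ to $f(v^s)+\|v^a\|_1/a$. An *update of weight* $s\in(0,1]$ on $(x,y)$ replaces $f$ by

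$$g(v)=\min_{v'}\big\{f(v')+2\lambda s\max\{0,1-yv'\cdot x\}+\gamma_n\|v-v'\|\big\}. \tag{3}$$

Both operations keep $f$ finite, convex, $\gamma_n$-Lipschitz and at least $\|v\|/a$. This follows from $1/a\le\sqrt\lambda\le\gamma_n$ and $\gamma_{n'}^2-\gamma_n^2\ge\lambda(n'-n)$ for $n'\ge n$. Define

$$V_f(\theta)=\min_v\{f(v)+\lambda\|\theta-v\|^2\},\qquad Z(f)=(\lambda/\pi)^{n/2}\int e^{-V_f(\theta)}\,d\theta.$$

The integral is finite because $V_f(\theta)\ge\|\theta\|/a-1/4$. Let $\mu_f$ be the probability measure with density proportional to $e^{-V_f}$. The *score* $q_t$ is any number within $\alpha/2$ of

$$\mu_f\{\theta\cdot x_t>0\}-\mu_f\{\theta\cdot x_t<0\}.$$

It is computed after the extension and before the query coin is tossed.

**Algorithm 2 (WFL, rate $\varepsilon$, $\lambda=3$).** Predict $\operatorname{sign}(q_t)$ and query with probability $\varepsilon$. After a queried mistake, update with weight $1$.

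**Algorithm 3 (WFL-I, rate $\varepsilon$, $\lambda\ge6$).** Put $\beta=e^{-\lambda/2}$ and $\eta=\min\{1,\lambda\varepsilon\}$.

1. If $|q_t|>1-3\beta$, the round is *confident*. Act as in Algorithm 2, with the present $\lambda$.
2. Otherwise the round is *uncertain*. Let a helper predict, and query with probability $\eta$. After a query, update with weight $1/\lambda$, whatever the label is.

The helper is a separate copy of Algorithm 1 or 2 at rate $\eta$. It is active only on uncertain rounds and shares the coin of bias $\eta$, so it needs no additional labels.

Given an upper bound $d$ on the dimension, we always take $a=(1/\lambda+U^2/d)^{1/2}$. The *base learner for dimension $d$* is Algorithm 1 if $d\ge U^2$, and Algorithm 2 otherwise.

### 3.3 The Label Allocation Strategy

For $j\ge0$, *stage $j$* is the interval of rounds $t\le\tau$ with $4^{-j-1}U^2<k_t\le4^{-j}U^2$. Larger indices come earlier in time. Let $T_j$ be the length of stage $j$, and put

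$$A_j=D(4^{-j}U^2),\qquad \kappa_j=\kappa(4^{-j}U^2),\qquad X=\sum_j\sqrt{A_jT_j},\qquad Y=\sum_j\kappa_jT_j.$$

Since $A_j\asymp(j+1)4^{-j}U^2$, we have

$$\sum_{i\ge j}\sqrt{A_i}\lesssim\sqrt{A_j},\qquad \sum_{i\ge j}A_i\lesssim A_j. \tag{4}$$

**Algorithm 4.** Let $\lambda_0\ge6$ be a large absolute integer. After round $\tau$, predict arbitrarily and make no queries. In each nonempty stage $j$, let $d$ and $\lambda$ be the values of $d_t$ and $\Lambda_t$ at its last round. Use the rate

$$\varepsilon_j=\min\Bigg\{1,\ \frac Q4\Bigg(\frac{\sqrt{A_j/T_j}}{X}+\frac{\kappa_j}{Y}\Bigg)\Bigg\}.$$

1. If $\lambda<\lambda_0$ or $d\ge\lambda U^2$, run a fresh base learner for dimension $d$.
2. Otherwise run a fresh WFL-I. If $\lambda\varepsilon_j<1$, its helper is a fresh base learner for dimension $d$. All stages with $\lambda\varepsilon_j\ge1$ share one helper, a base learner for dimension $d_\tau$ at rate $1$.
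3. Once WFL-I has queried at least $48\lambda e^{\lambda/2}\Psi(d)$ uncertain rounds, abort it. Finish the stage with a fresh base learner for dimension $d$ at rate $\varepsilon_j$.

## 4 THEORETICAL ANALYSIS

Two lemmas control the potential $Z$. We use them to analyze the algorithms, and then prove the lower bound.

**Lemma 1.** *Let $g$ be given by (3) with $\|x\|\le1$, and let $m=\mu_f\{y\theta\cdot x\le0\}$. Then*

$$\frac{Z(g)}{Z(f)}\le\frac{1-m+m^{1-s}\alpha^s}{1-\alpha}.$$

*Proof.* We may assume $y=1$. Let $\tilde f(v)=f(v)+2\lambda s\max\{0,1-v\cdot x\}$. If $\theta\cdot x\le0$, then for every $v$,

$$\lambda\|\theta+x-v\|^2+\lambda\le\lambda\|\theta-v\|^2+2\lambda(1-v\cdot x).$$

For such $\theta$ it follows that $V_{\tilde f}(\theta)\ge(1-s)V_f(\theta)+s(V_f(\theta+x)+\lambda)$. Apply Hölder's inequality on this set, and use $V_{\tilde f}\ge V_f$ elsewhere. This gives

$$Z(\tilde f)\le(1-m+m^{1-s}\alpha^s)Z(f).$$

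It remains to show $(1-\alpha)Z(g)\le Z(\tilde f)$. We have $V_g(\theta)=\min_v\{\tilde f(v)+H(\theta-v)\}$, where

$$H(z)=\begin{cases}\lambda\|z\|^2,&\|z\|\le\gamma_n/(2\lambda),\\ \gamma_n\|z\|-\gamma_n^2/(4\lambda),&\text{otherwise.}\end{cases}$$

The gradient of $H$ is $2\lambda$-Lipschitz. If $v$ attains the minimum at $\theta$, then for all $\xi$,

$$V_g(\theta+\xi)\le V_g(\theta)+\xi\cdot\nabla H(\theta-v)+\lambda\|\xi\|^2. \tag{5}$$

As the Moreau envelope of a convex function, $V_g$ is differentiable. So (5) gives $\nabla V_g(\theta)=\nabla H(\theta-v)$. Wherever $\|\nabla V_g(\theta)\|<\gamma_n$, the quadratic branch of $H$ applies, and therefore $V_g(\theta)\ge V_{\tilde f}(\theta)$.

It now suffices to show that the remaining set has $\mu_g$-mass at most $\alpha$. We use the known fact that the gradient of a smooth potential is sub-Gaussian (see [20]), and include the argument. Translation invariance of Lebesgue measure and (5) give

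$$\mathbb E_{\mu_g}e^{-\xi\cdot\nabla V_g}\le e^{\lambda\|\xi\|^2}.$$

Averaging over $\xi\sim N(0,I/(4\lambda))$ yields $\mathbb E_{\mu_g}e^{\|\nabla V_g\|^2/(8\lambda)}\le2^{n/2}$. Since $\gamma_n^2\ge9\lambda^2+4\lambda n$, Markov's inequality gives $\mu_g\{\|\nabla V_g\|\ge\gamma_n\}\le\alpha$. □

Call $\ln(Z(f)/Z(g))$ the *gain* of the update. Let $s_t$ be the weight used at round $t$, with $s_t=0$ if there is no update.

**Lemma 2.** *On every run, the total gain is at most $K+\Xi$, where*

$$K=d_T\ln(ea\sqrt\lambda)+\frac{\|u_T\|_1}{a}+3\sum_{t<T}\big(\lambda+\sqrt{\lambda d_t}\big)\Delta_t,\qquad \Xi=2\lambda\sum_ts_t\ell_t^*.$$

*If $d_T\le d\le\lambda U^2$ and $a=(1/\lambda+U^2/d)^{1/2}$, then $K\le6\lambda\Psi(d/\lambda)$.*

*Proof.* Let $f_t$ be the function after round $t$. Each new coordinate multiplies $Z$ by at most $2ae^{1/4}\sqrt{\lambda/\pi}\le ea\sqrt\lambda$. Also $Z(f)\ge e^{-f(v)}$ for every $v$. Hence the total gain is at most $d_T\ln(ea\sqrt\lambda)+f_T(u_T)$.

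We have $f_1(u_1)\le\|u_1\|_1/a+2\lambda s_1\ell_1^*$. For $t\ge2$, the Lipschitz property and (3) give

$$f_t(u_t)\le f_{t-1}(u_{t-1})+\gamma_{d_{t-1}}\Delta_{t-1}+\|u_t^a\|_1/a+2\lambda s_t\ell_t^*.$$

Moreover, $\|u_t^a\|_1\le\|u_t\|_1-\|u_{t-1}\|_1+\sqrt{d_{t-1}}\Delta_{t-1}$. Summing and using $1/a\le\sqrt\lambda$ proves the first claim.

For the second, put $k=d/\lambda$ and note that $\|u_T\|_1/a\le d$. Thus $K/\lambda\le2k+D(k)/2+3(1+\sqrt k)P$. Since $k\le U^2$, we have $k\ln2\le D(k)$ and $1+\sqrt k\le2\kappa(k)$. □

In the next two theorems the learner may be inactive on some rounds, provided this is decided before the query coins of the round are tossed. On those rounds it only takes in the new features, and no mistake is counted.

Theorem 1 is a routine combination of [1, 14, 15] with the projection argument of [4]. At $\varepsilon=1$ and $P=0$ it gives the bounds of [1] quoted in Section 1.

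**Theorem 1.** *On $\mathcal S$, FLLS-P satisfies $\mathbb E[M]\le(U^2+2UP)/\varepsilon+2L$.*

*Proof.* Consider $\Phi=\|w-u_t\|^2-\|u_t\|^2$, which starts at $0$ and is always at least $-U^2$. Padding $w$ and passing from $u_t$ to $u_{t+1}$ raises $\Phi$ by at most $2U\Delta_t$. An update lowers it by at least

$$2\ell_t(1-\ell_t^*-y_tq_t)-\ell_t^2=\ell_t^2-2\ell_t\ell_t^*,$$

and the projection does not raise it. Now $\ell_t\le1+|q_t|$, with equality on a mistake. So the conditional expected decrease on an active round is at least $\varepsilon(\mathbb I[\text{mistake}]-2\ell_t^*)$. Sum over $t$. □

The drift cost in Theorem 1 grows with $U$, even in low dimension. WFL pays only $O(\sqrt{d_t})$ per unit of drift at round $t$.

**Theorem 2.** *On $\mathcal S$, WFL satisfies $\mathbb E[M]\le2K/\varepsilon+12L$.*

*Proof.* By the definition of the score, the mass $m$ in Lemma 1 satisfies

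$$m\ge(1-y_tq_t-\alpha/2)/2. \tag{6}$$

On a mistake $y_tq_t\le0$. With $\alpha=e^{-3}$, the ratio in Lemma 1 is then at most $(1/2+5\alpha/4)/(1-\alpha)<e^{-1/2}$. So every queried mistake gains at least $1/2$. Taking expectations in Lemma 2 gives $\varepsilon\mathbb E[M]/2\le K+6\varepsilon L$. □

Consequently, the base learner for dimension $d$ satisfies

$$\mathbb E[M]\le36\Psi(d)/\varepsilon+12L. \tag{7}$$

On confident rounds, WFL-I replaces $d$ by $d/\lambda$ while keeping the coefficient of $L$ constant.

**Theorem 3.** *Let $d_T\le d\le\lambda U^2$. Let $M_c$ count the mistakes of WFL-I on confident rounds, and let $N_u$ count its queried uncertain rounds. On $\mathcal S$,*

$$\mathbb E[M_c]\le\frac{18\Psi(d/\lambda)}{\varepsilon}+6L,\qquad \Pr\big[N_u\ge48\lambda e^{\lambda/2}\Psi(d)\big]\le\frac{\varepsilon L}{3\Psi(d)}.$$

*Proof.* Here $\alpha=\beta^2$ and $\beta<0.05$. On an uncertain round, (6) gives $m\ge\beta$, so $(\alpha/m)^{1/\lambda}\le e^{-1/2}$. By Lemma 1 the gain is at least $(1-e^{-1/2})\beta-2\beta^2\ge\beta/4$.

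On a confident mistake, (6) gives $m\ge1-2\beta$. The ratio is at most $(2\beta+\beta^2)/(1-\beta^2)\le e\beta$, so the gain is at least $\lambda/2-1\ge\lambda/3$.

If $N_c$ counts the queried confident mistakes, Lemma 2 gives

$$\frac\lambda3N_c+\frac\beta4N_u\le6\lambda\Psi(d/\lambda)+\Xi.$$

On both kinds of round the conditional mean of $s_t$ is at most $\varepsilon$, so $\mathbb E[\Xi]\le2\lambda\varepsilon L$. Since $\mathbb E[N_c]=\varepsilon\mathbb E[M_c]$, the first claim follows. The event in the second claim forces $\Xi\ge6\lambda\Psi(d)$, and Markov's inequality applies. □

The next lemma relates the stages to (1).

**Lemma 3.** *We have $W\asymp X^2+PY$. If $\tau\ge1$ and $P_j\ge0$ satisfy $\sum_jP_j\le P$, then*

$$\sum_{j:T_j>0}(A_j+P_j\kappa_j)\lesssim\Psi(d_\tau)\le\min\{Q,T-\tau+1\}. \tag{8}$$

*Proof.* Within stage $j$, (2) gives $D(k_t)\asymp A_j$ and $\kappa(k_t)\asymp\kappa_j$. This handles the drift term of $W$, and together with (4) it gives (8).

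Put $\zeta_j=\sqrt{T_0+\dots+T_j}-\sqrt{T_0+\dots+T_{j-1}}$. The sum of $(\tau-t+1)^{-1/2}$ over stage $j$ lies in $[\zeta_j,2\zeta_j]$. Also $\zeta_j\le\sqrt{T_j}\le\sum_{i\le j}\zeta_i$. By (4),

$$\sum_j\zeta_j\sqrt{A_j}\le X\le\sum_i\zeta_i\sum_{j\ge i}\sqrt{A_j}\lesssim\sum_i\zeta_i\sqrt{A_i}.\qquad\square$$

**Theorem 4.** *On every stream in $\mathcal S$, Algorithm 4 makes at most $Q$ expected queries, and $\mathbb E[M]\lesssim B$.*

*Proof.* The case $\tau=0$ is trivial, so assume $\tau\ge1$.

*Mistakes.* Let $P_j$ and $L_j$ be the drift and the loss within stage $j$, and write $\Psi_j=\Psi_{U,P_j}$. With $d$ and $\lambda$ as in the algorithm, (2) gives $\Psi_j(d/\lambda)\lesssim A_j+P_j\kappa_j$. We claim that, apart from the shared helper, the stage costs $O(\Psi_j(d/\lambda)/\varepsilon_j+L_j)$ expected mistakes.

- In case 1, (2) gives $\Psi_j(d)\lesssim\Psi_j(d/\lambda)$, and (7) applies.
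- In case 2, Theorem 3 covers the confident rounds.
- A fresh helper is covered by (7), since $\Psi_j(d)/(\lambda\varepsilon_j)\le\Psi_j(d/\lambda)/\varepsilon_j$.
- An abort has probability at most $\min\{1,\varepsilon_jL_j/(3\Psi(d))\}$. By (7), it adds at most $24L_j$.

The shared helper costs $O(\Psi(d_\tau)+L)$ in total. By the choice of $\varepsilon_j$,

$$\sum_{j:T_j>0}\frac{A_j+P_j\kappa_j}{\varepsilon_j}\le\sum_{j:T_j>0}(A_j+P_j\kappa_j)+\frac{4(X^2+PY)}Q.$$

Add the last $T-\tau$ rounds and apply Lemma 3. Since also $M\le T$, we obtain $\mathbb E[M]\lesssim B$.

*Labels.* Outside uncertain rounds, the expected number of queries is at most $\sum_j\varepsilon_jT_j\le Q/2$. In case 2 we have $\Psi(d)=Q/(e^\lambda-e)$. So the abort rule allows $O(Q\lambda e^{-\lambda/2})$ uncertain queries in the stage.

We count the stages with $\lambda\in[i,i+1)$ for an integer $i\ge6$. For $1\le b\le b'\le U^2$,

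$$\frac{D(b')}{D(b)}\ge\frac{b'/b}{1+\log_2(b'/b)}\ge\frac12\sqrt{b'/b},\qquad \frac{\kappa(b')}{\kappa(b)}\ge\frac12\sqrt{b'/b}.$$

Among these stages $\Psi(d)$ varies by a constant factor. By the display and (2), so does $\min\{d,U^2\}$. Hence $\min\{d/\lambda,U^2\}$ varies by a factor $O(i)$, and there are $O(i)$ such stages. The uncertain queries therefore number $O(Q\sum_{i\ge\lambda_0}i^2e^{-i/2})$, with a constant independent of $\lambda_0$. This is at most $Q/4$ when $\lambda_0$ is large. □

*Computation.* The potential $V_f$ is convex with a $2\lambda$-Lipschitz gradient. Unrolling (3) shows that one gradient is obtained from a second-order cone program with $O(Td_T)$ variables. From $f(0)\le2\lambda T$ and $V_f\ge\|\theta\|/a-1/4$ we get

$$\mathbb E_{\mu_f}e^{\|\theta\|/(2a)}\le e^{2\lambda T+1/4}(4a\sqrt{\lambda n})^n.$$

So the second moment $m_2$ of $\mu_f$ is polynomial in $T,d_T,U$.

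Run the unadjusted Langevin algorithm from $0$, with step $h=\delta/(4\lambda n)$, for $\lceil m_2/(h\delta)\rceil$ steps, where $0<\delta\le1$. By [21, Corollary 7], the law of a uniformly chosen iterate is within KL divergence $\delta$ of $\mu_f$. In Algorithm 4, $1/\alpha=O(T)$. By the inequalities of Pinsker and Hoeffding, polynomially many programs give a valid score with failure probability at most $1/(8T^2)$. At most $2T$ scores are needed. Failures thus add at most $1/4$ to the expected numbers of mistakes and queries, and Theorem 4 is preserved.

We turn to the lower bound. A *search of width $N$*, for even $N\ge2$, is a list of $N$ instances of which exactly one, at position $J$, has label $+1$. An *$(S,N)$-family* assigns a sequence of $S$ searches to every $(J_1,\dots,J_S)\in[N]^S$. The instances of search $i$ may depend only on $J_1,\dots,J_{i-1}$. The family has norm $U'$ and drift $P'$ if each of its sequences has zero-loss comparators within these bounds.

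**Lemma 4.** *Let $n\ge3$, $U'\ge1$ and $P'\ge0$. An $(S,N)$-family in $\mathbb R^n$ with norm $U'$ and drift $P'$ exists in each of the following cases:*

*(a) $S\le P'/4$;*

*(b) $S\le e^{-17}\Psi_{U',P'}(n/\nu)$ for some $\nu\ge\max\{1,\ln N\}$.*

*Proof.* For (a), let every instance be $e_1$ and take the comparator $y_te_1$. It moves by at most $4$ per search.

For (b), we first place $h$ searches in $\mathbb R^{b+2}$ without drift. Put $\rho=1/(6N^{1/b})$ and $z_0=0\in\mathbb R^b$. For $i=1,\dots,h$, choose $N$ points within distance $\rho^{i-1}/2$ of $z_{i-1}$, at pairwise distances at least $3\rho^i$. They exist because a maximal packing is a cover, and so has at least $(6\rho)^{-b}=N$ points. Let $z_i$ be the point with index $J_i$, and set $z=z_h$.

All these points lie in the unit ball, and $\|z-z_i\|\le\rho^i$. Every other point of level $i$ is at distance at least $2\rho^i$ from $z$. For a point $p$ of level $i$, use

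$$x=\tfrac13\big(2p,\,-1,\,2\rho^{2i}-\|p\|^2\big),\qquad u=3\rho^{-2h}\big(z,\|z\|^2,1\big).$$

Then $\|x\|\le1$ and $u\cdot x=\rho^{-2h}(2\rho^{2i}-\|z-p\|^2)$. This is at least $1$ for $p=z_i$ and at most $-1$ otherwise. Moreover, $\|u\|\le\exp(h(6+2\nu/b))$.

Next put $k=n/\nu$, $\sigma=\ln(1+U'^2/k)$ and $A=k\sigma$. We claim that $\lfloor e^{-12}A\rfloor$ searches are possible without drift. We may assume $A\ge e^{12}$. Use $g$ copies of the construction on disjoint coordinates, where

$$g=\min\{\lfloor e^{-12}A\rfloor,\lfloor n/3\rfloor\},\qquad b=\lfloor n/g\rfloor-2\ge\frac n{4g},\qquad h=\Big\lfloor\frac{\ln(U'^2/g)}{12+16g/k}\Big\rfloor.$$

The total norm is at most $U'$. Since $U'^2/A=(e^\sigma-1)/\sigma\ge e^{\sigma/2}$, we have

$$\ln(U'^2/g)\ge12+\sigma/2\ge12+16g/k,$$

so $h\ge1$. This proves the claim if $g=\lfloor e^{-12}A\rfloor$. Otherwise $g\ge n/5\ge k/5$. The denominator in $h$ is then at most $76g/k$, so $gh\ge A/304$, which also suffices.

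Finally put $R=\min\{U',\sqrt k\}$. If $R\ge e^7$, the claim with norm $R$ gives at least $e^{-13}R^2/2$ searches. Concatenate $1+\lfloor P'/(2R)\rfloor$ such families, at a drift of at most $2R$ per switch. This gives at least $e^{-16}P'\min\{U',1+\sqrt k\}$ searches. If $R<e^7$, part (a) gives at least the integer part of that number. Take the larger of the families with and without drift, and drop any surplus searches. □

**Lemma 5.** *Present a search of width $N$, repeating each instance $r$ times in a row. Suppose its instances are determined by the past, and $J$ is uniform and independent of the past and of the learner's coins. Then the expected numbers $m$ of mistakes and $q$ of queries during the search satisfy*

$$m+\frac{2r}Nq\ge\frac r2.$$

*Proof.* Fix the past and the coins. Consider the run in which every query in this search is answered $-1$. During the repetitions of instance $i$ in that run, let $\chi_i$ indicate that a query is made, and let $b_i$ count the predictions $+1$.

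If $J>i$, the real run agrees with this run through instance $i$. It then makes $b_i$ mistakes and at least $\chi_i$ queries there. If $J=i$ and $\chi_i=0$, the runs also agree, and there are $r-b_i$ mistakes.

For $i\le N/2$ we have $\Pr[J>i]\ge1/2\ge1/N$. So instance $i$ contributes to the left side at least

$$\frac{b_i}N+\frac{r(1-\chi_i)-b_i}N+\frac{r\chi_i}N=\frac rN.$$

Sum over $i\le N/2$. □

**Theorem 5.** *For every schedule, $B\lesssim M^*+T/Q$. There is an absolute constant $C_0$ such that $M^*\asymp B$ whenever $\min\{Q,\Psi(k_1)\}\ge C_0$.*

*Proof.* Write $M^+=M^*+T/Q\ge1$. Each construction below is a distribution on $\mathcal S$, with all positions $J$ independent and uniform. The comparator has weight $1$ on the first coordinate, and searches use other coordinates. Unused rounds show $(e_1,+1)$.

*Step 1: the loss term.* Show $e_1$ with independent random labels for $\min\{T,\lfloor L/2\rfloor\}$ rounds. This gives $\min\{L,T\}\lesssim M^+$.

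*Step 2: one window.* Suppose an $(S,N)$-family with $1\le S\le Q$ and $N=2\lceil4Q/S\rceil$ is available during $T'\ge10Q$ consecutive rounds. Then $8Q\le SN\le10Q$. Take $r=\lfloor T'/(SN)\rfloor\ge T'/(20Q)$. Lemma 5 gives

$$M^*\ge\frac{Sr}2-\frac{2rQ}N\ge\frac{ST'}{80Q}. \tag{9}$$

Suppose $T'=T-\tau>0$, and put $d=d_{\tau+1}$, so that $\Psi(d)>\min\{Q,T'\}$. Apply Lemma 4 with $d-1$ coordinates, norm $U/2$ and drift $P$. It provides families for all $S\le e^{-17}\Psi(d)/(4\nu)$.

- If $T'<10Q$, take $N=2$, $\nu=1$ and $S=\lfloor e^{-17}T'/40\rfloor$, without repetitions. The first label of each search is a fair coin, so $M^*\ge S/2$.
- If $T'\ge10Q$, take $\nu=30$ and $S=\lfloor e^{-17}Q/120\rfloor$. If $S=0$, then $Q\lesssim1$ and $T'\lesssim T/Q$. Otherwise $N\le10Q/S\le e^{30}$, and (9) applies.

In all cases $T-\tau+1\lesssim M^+$. This proves $B\lesssim M^+$ if $\tau=0$, so assume $\tau\ge1$.

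Then $P\le\Psi(d_\tau)\le\min\{Q,T-\tau+1\}$. We also have $PT/Q\lesssim M^+$. Indeed, this is immediate if $P<4$ or $T<10Q$. Otherwise use (9) on the whole stream, with Lemma 4(a) and $S=\lfloor P/4\rfloor$.

*Step 3: choosing stages.* Let $c\le1/4$ be a small absolute constant, fixed below. Stages with $A_j<1/c$ contribute $O(\sqrt T)$ to $X$ by (4). They contribute $O(T)$ to $Y$, because $\kappa_j\le1+\sqrt{A_j/\ln2}$.

Split the other nonempty stages by the parity of $j$. For one of the two classes, call it $\mathcal J$, Lemma 3 gives

$$W\lesssim W'+T+PT,\qquad W'=\max\Big\{\Big(\sum_{j\in\mathcal J}\sqrt{A_jT_j}\Big)^2,\ P\sum_{j\in\mathcal J}\kappa_jT_j\Big\}.$$

It remains to show $W'/Q\lesssim M^+$, and we may assume $W'>0$. Choose weights $w_j$ on $\mathcal J$ that sum to one. Take them proportional to $\sqrt{A_jT_j}$ or to $\kappa_jT_j$, according to which term attains the maximum. In either case,

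$$T_j\sigma_j\ge w_j^2W',\qquad\text{where }\sigma_j=A_j+w_jP\kappa_j. \tag{10}$$

Let $d^{(j)}$ and $\Lambda^{(j)}$ be the values of $d_t$ and $\Lambda_t$ at the first round of stage $j$. Take $i>j$ in $\mathcal J$ and put $z=d^{(j)}/d^{(i)}\ge1$. Since $i\ge j+2$, we have $d^{(j)}/\Lambda^{(j)}\ge4d^{(i)}/\Lambda^{(i)}$. By (2), $\Lambda^{(i)}\le\Lambda^{(j)}+\ln z\le z\Lambda^{(j)}$. Hence $z\ge2$.

So each $j\in\mathcal J$ can be given its own block of at least $\max\{3,d^{(j)}/2\}$ coordinates, present throughout the stage and excluding the first coordinate. Give this block the drift $w_jP$ and the norm $U_j=2^{-j/2-1}U$. We have $U_j^2\ge A_j/4\ge1$ and $1+\sum_jU_j^2\le U^2$. Each block is held constant outside its stage, so the combined comparator meets the bounds of $\mathcal S$.

Since $\ln(1+2^j/4)\asymp\ln(1+4^j)$ and $U_j\ge\kappa_j/3$,

$$\Psi_{U_j,w_jP}(4^{-j}U^2)\gtrsim\sigma_j, \tag{11}$$

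with a constant independent of $c$.

*Step 4: a common price for labels.* Set

$$S_j=\lfloor c\sigma_j\rfloor\ge\frac{c\sigma_j}2,\qquad Q_j=13w_jQ,\qquad \omega=\frac{cW'}{3042\,Q^2}.$$

For small $c$, (8) gives $\sum_jS_j\le\Psi(d_\tau)\le Q$. If $\omega Q<\Psi(d_\tau)$, then $W'/Q\lesssim T-\tau+1$ and we are done.

Otherwise, discard the stages with $Q_j<S_j\max\{1,1/\omega\}$. Their $Q_j$ sum to at most $Q$, so the remaining $Q_j$ sum to at least $12Q$. In each remaining stage put

$$N_j=2\Big\lceil\frac{Q_j}{2S_j}\Big\rceil\in\Big[\frac{Q_j}{S_j},\frac{3Q_j}{S_j}\Big],\qquad r_j=\lfloor\omega N_j\rfloor\ge\frac{\omega N_j}2.$$

We check that an $(S_j,N_j)$-family exists in block $j$. By (2),

$$\sigma_j\ge w_j\Psi(4^{-j}U^2)\ge\frac{w_j\Psi(d^{(j)})\ln2}{\Lambda^{(j)}}\ge w_jQe^{-2\Lambda^{(j)}}.$$

Thus $N_j\le e^\nu$ for $\nu=(2+\ln(78/c))\Lambda^{(j)}$. By (2) and (11), the threshold in Lemma 4(b) is at least an absolute constant times $\sigma_j/(2+\ln(78/c))$. We fix $c$ so small that this exceeds $c\sigma_j$.

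With $r_j$ repetitions the family fits into its stage, because (10) gives

$$S_jN_jr_j\le\frac{9\omega Q_j^2}{S_j}\le\frac{w_j^2W'}{\sigma_j}\le T_j.$$

By Lemma 5, each search of stage $j$ satisfies $m+2\omega q\ge\omega N_j/4$. Summing over all searches gives

$$M^*+2\omega Q\ge\frac\omega4\sum_jS_jN_j\ge3\omega Q.$$

Hence $M^*\ge\omega Q\gtrsim W'/Q$. This proves $B\lesssim M^+$.

Finally, $W\ge\tau\Psi(k_1)$, so $B\ge\min\{Q,\Psi(k_1)\}\,T/Q$. When this minimum exceeds a large constant, the term $T/Q$ is absorbed. Theorem 4 then gives $M^*\asymp B$. □

## 5 COMPARISONS WITH EARLIER BOUNDS

We compare with the bounds of [1] when its projection and truncation steps are inactive. Such a restriction is necessary. Show $e_1$ or $e_2$ at random, labeled against the tie-breaking rule. This stream is separable, yet a classifier truncated to one weight makes at least $T/2$ expected mistakes. Our algorithms do not truncate.

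By Theorems 1 and 5, we always have $B\lesssim L+(U^2+UP)T/Q$. It can be much smaller.

### 5.1 Steady Growth

Let $d=d_T$. Suppose $d_t\ge d/2$ for $t\ge T/2$, as in the simulated streams of [1], and $\Psi(d)\le Q\le T/4$. Then $T-\tau+1\asymp\Psi(d)$, $\tau\ge3T/4$, and $k_t\asymp k_T$ for $t\ge T/2$. Hence

$$B\asymp\min\{L,T\}+\Psi(d)+\frac TQ\,\Psi\Big(\frac d{\Lambda_T}\Big).$$

Take $P=L=0$ and $U=d$, with $d$ large.

- For $Q=d^2$ we obtain $M^*\asymp d\ln d+T/d$. The thinned FLLS bound is the trivial $T$, and uniformly sampled halving gives $O((T/d)\ln d)$.
- For $Q=e^{\sqrt d}$, the coefficient of $T/Q$ is of order $\sqrt d\ln d$, compared with $d\ln d$ for halving and $d^2$ for FLLS.

With drift, the coefficient of $PT/Q$ falls from $U$ to $\min\{U,1+\sqrt{d/\Lambda_T}\}$.

### 5.2 Fast Growth

Let $P=0$. Suppose the stream consists of epochs of $h$ rounds, and the dimension doubles between epochs. Assume $d_T\le U^2$ and $\Psi(d_T)\le\min\{Q,h/2\}$. Every stage then has length at most $2h$, and the last one has length at least $h/2$. By (4) and Lemma 3, $W\asymp hD(k_T)$. The doubling time thus replaces the horizon in the price of label scarcity.

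In general no single stage determines the answer. If $J$ stages have the same value of $A_jT_j$, they contribute $J^2$ times that value to $X^2$.

## 6 CONCLUSION

We have characterized the minimax number of mistakes on trapezoidal streams in terms of the growth schedule, the label budget, and the norm, drift and hinge loss of the comparator. The characterization holds up to absolute constants, with an additive $O(T/Q)$ when $\min\{Q,\Psi(k_1)\}$ is small. We have not optimized the constants. Algorithm 4 needs the schedule and the bounds $U$ and $P$ in advance, and it is much more expensive than FLLS. Adapting to an unknown schedule and finding a comparably cheap optimal learner are left for future work.

## REFERENCES

[1] S. Gu, Y. Qian, and C. Hou. Incremental feature spaces learning with label scarcity. *ACM Trans. Knowl. Discov. Data*, 2022.

[2] Q. Zhang, P. Zhang, G. Long, W. Ding, C. Zhang, and X. Wu. Online learning from trapezoidal data streams. *IEEE Trans. Knowl. Data Eng.*, 28(10), 2016.

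[3] R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *COLT*, 2004.

[4] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *J. Mach. Learn. Res.*, 1, 2001.

[5] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Mach. Learn.*, 69, 2007.

[6] S. Sakaue, H. Bao, and Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086, 2025.

[7] Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[8] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[9] H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.*, 79, 1975.

[10] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[11] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

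[12] D. Helmbold and S. Panizza. Some label efficient learning results. In *COLT*, 1997.

[13] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 51(6), 2005.

[14] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *J. Mach. Learn. Res.*, 7, 2006.

[15] J. Lu, P. Zhao, and S. C. H. Hoi. Online passive-aggressive active learning. *Mach. Learn.*, 103(2), 2016.

[16] E. Moroshko and K. Crammer. Selective sampling with drift. In *AISTATS*, 2014.

[17] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.

[18] R. M. Castro, F. Hellström, and T. van Erven. Adaptive selective sampling for online prediction with experts. In *NeurIPS*, 2023.

[19] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

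[20] J. M. Altschuler and S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

[21] A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. arXiv:1802.09188, 2018.
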